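# Universally stable Gibbs samplers for linear hierarchical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gibbs samplers for linear hierarchical models of any depth and design, with independent errors whose tails may be heavy or light. A fixed mixture of parametrisations is shown to be geometrically ergodic for all error densities with monotone tails if and only if every elementary direction of the design lies in one of its blocks. We then introduce a Gibbs sampler which draws its own parametrisation from the current residuals, and bound its spectral gap by a weighted Poincaré constant, without assuming log-concavity. This sampler is geometrically ergodic for every combination of Student and exponential power errors. For $d$ unknowns and $n$ arbitrary log-concave errors its relaxation time is $O(nd)$, uniformly in the design, the data and the error distributions.

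## 1. Introduction

The speed of a Gibbs sampler for a hierarchical model depends on the coordinates in which it is run. The usual candidates are the centred parametrisation $\mathcal P_0$, which updates the random effects, and the non-centred parametrisation $\mathcal P_1$, which updates their deviations from the prior mean [9, 19]. For Gaussian models the choice affects the rate of convergence, and that rate can be calculated [21, 25].

Papaspiliopoulos and Roberts [18] discovered that more is at stake when the errors are not Gaussian. For a model with one observation and one random effect, and four families of errors, they determined when each sampler converges uniformly, geometrically or sub-geometrically. At least one of the two is geometrically ergodic in every entry of their table, and they recommended mixing them. This raises a general question. Given an arbitrary linear hierarchical model, is there a way of combining parametrisations which is stable whatever the tails, and how fast can it be?

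Later work gives partial answers. Interweaving [24] composes the two parametrisations. Dimension-free mixing times from a warm start are known for two-level models with many groups and random data [3]. There are sufficient conditions for geometric ergodicity of block samplers in mixed models with normal scale mixture errors [8]. For strongly log-concave smooth targets, the rate of the random scan sampler is controlled by a condition number [2]. That number depends on the design and the parametrisation, and is infinite for Cauchy, double exponential and lighter than Gaussian exponential power errors.

We answer the question in two steps. Theorem 3.1 identifies the fixed mixtures of parametrisations which are stable for all tails. The mixture of $\mathcal P_0$ and $\mathcal P_1$ ceases to be one of them as soon as there are two groups, and with $m$ groups $2^m+m$ different scalar updates are needed.

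We therefore make the parametrisation a component of the Gibbs sampler, with a conditional distribution that depends on the current residuals. Our main result, Theorem 3.3, shows that $d$ scalar updates of this sampler are worth a fixed amount of time of a Langevin diffusion adapted to the local geometry of the posterior. It has two consequences. The sampler is geometrically ergodic for every design, every data set and every combination of the error families in [18] (Theorem 3.4). For log-concave errors, including logistic, probit, Poisson and quantile likelihoods, its relaxation time is at most an absolute constant times $nd$, with no smoothness or strong convexity assumption (Theorem 3.5). This is the order known for the Dikin walk on a polytope with $n$ facets [13]; reweighted Dikin walks do better on polytopes [6].

Two ideas in the proof of Theorem 3.3 come from recent work. Bounding a spectral gap through a divergence equation was used for hit-and-run on convex bodies by Kook and Vempala [14]. Transferring a Poincaré inequality through a kernel of bounded Fisher information is developed by Andrieu and Power [1]. Here the metric changes with the state and the target need not be log-concave, and we must deal with both without losing a factor depending on the dimension.

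Section 2 describes the models and the samplers and gives an example. Section 3 states the results, and Section 4 specialises them to latent process models. Section 5 discusses what remains open. All proofs are in Section 6.

## 2. Models, parametrisations and motivation

### 2.1. Linear hierarchical models

The basic two-level model is
$$
Y_l=X_l+Z_{1l},\qquad X_l=\Theta+Z_{2l},\qquad l=1,\dots,m. \tag{1}
$$
Given the data, every error is an affine function of the unknowns. We retain only this feature. Let $x\in\mathbb R^d$ collect all parameters and missing data, and consider the posterior density
$$
\pi(x)\propto\prod_{i=1}^n f_i(z_i)=e^{-U(x)},\qquad z_i=a_i^\top x-y_i,\qquad f_i=e^{-\phi_i}. \tag{2}
$$
The *design* $A$ has nonzero rows $a_i^\top$ and rank $d$. The functions $f_i$ are continuous and positive, and $\pi$ is proper. A prior on a linear function of $x$ counts as one more factor, and a flat prior contributes none. Nested and crossed effects, regressions, state-space models and pairwise difference random fields all have this form. So do generalised linear models, since we do not require each $f_i$ to be integrable.

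We say that $f$ has *monotone tails* if it is a continuous positive probability density which is monotone on $(-\infty,-R]$ and on $[R,\infty)$ for some $R$. No symmetry or rate of decay is required. If all the $f_i$ have monotone tails, then $\pi$ is proper.

### 2.2. Gibbs sampling and parametrisations

A *parametrisation* is a set $B$ of $d$ indices whose rows form an invertible matrix $A_B$, so that $(z_i)_{i\in B}$ are coordinates. For instance, take (1) with $m=1$ and a proper prior $\Theta=Z_0$. Then $\{Z_0,Z_1\}$ is $\mathcal P_0=(\Theta,X)$, while $\{Z_0,Z_2\}$ is $\mathcal P_1=(\Theta,X-\Theta)$. The remaining pair $\{Z_1,Z_2\}$ gives the coordinates $(X,X-\Theta)$ used in interweaving.

Updating coordinate $i\in B$ moves $x$ along the vector $c_{B,i}$ defined by $a_j^\top c_{B,i}=\mathbf 1\{j=i\}$ for $j\in B$. Following the terminology of [23], we call nonzero multiples of these vectors *elementary directions*. Equivalently, $c$ is elementary when the rows orthogonal to it have rank $d-1$. In (1), with $m\ge2$ and a flat prior, an elementary direction either shifts one $X_l$, or shifts $\Theta$ together with a subset of the $X_l$.

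A *hybrid sampler* is specified by linear subspaces $V_1,\dots,V_J$ of $\mathbb R^d$, called blocks, and fixed probabilities $\lambda_j>0$. With probability $\lambda_j$ it redraws $x$ from $\pi$ conditioned on $x+V_j$. Every finite mixture of random scan Gibbs samplers in linear parametrisations is of this kind.

To let the parametrisation follow the state, attach to each error a positive function $r_i$. It represents the length over which $\phi_i$ is nearly linear, and is specified in Definition 3.2. Put
$$
w_i=r_i(z_i)^{-2},\qquad H(x)=\sum_{i=1}^n w_i\,a_ia_i^\top,\qquad q_B(x)=\frac{\det(A_B)^2\prod_{i\in B}w_i}{\det H(x)}. \tag{3}
$$
By the Cauchy–Binet formula, $\sum_Bq_B(x)=1$. This is a determinantal distribution [12, 16], also known as volume sampling; for model (1) it is a weighted random spanning tree.

The *self-centring sampler* is the following Gibbs sampler for the joint density $\pi(x)q_B(x)$.

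1. Draw $B$ with probability $q_B(x)$.
2. Choose $i$ uniformly from $B$.
3. Replace $x$ by $x+tc_{B,i}$, where $t$ has density proportional to $(\pi q_B)(x+tc_{B,i})$.

The $x$-chain is time-homogeneous and reversible with respect to $\pi$.

### 2.3. A motivating example

Take (1) with $m=2$ and a flat prior. Let $Z_{11},Z_{22}$ be Cauchy and $Z_{21},Z_{12}$ Gaussian, so that the first observation and the second random effect may be outliers. When $|\Theta|$ is large, $X_1$ stays near $\Theta$ and $X_2$ stays near its observation. The posterior of $(\Theta,X_1,X_2)$ thus has a heavy-tailed ridge in the direction $(1,1,0)$.

The centred update of $\Theta$ moves along $(1,0,0)$ and is held back by $X_1$. The non-centred update moves along $(1,1,1)$ and is held back by $X_2$. By Theorem 3.1, no mixture of $\mathcal P_0$ and $\mathcal P_1$ is geometrically ergodic.

For the self-centring sampler we take $r$ constant for a Gaussian error, and proportional to $(1+z^2)^{1/2}$ for a Cauchy error. Far along the ridge the Cauchy weights are small, so $B$ contains both Gaussian errors with high probability. Updating the third coordinate then moves exactly along the ridge. Near the mode, all four errors compete according to their scales.

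## 3. Convergence of the samplers

For a $\pi$-reversible kernel $P$, write
$$
\mathcal E(g)=\int g\,(g-Pg)\,d\pi,\qquad \operatorname{Gap}=\inf_g\frac{\mathcal E(g)}{\operatorname{Var}_\pi g}.
$$
The relaxation time is $1/\operatorname{Gap}$. All our kernels are positive semidefinite, so $N$ iterations multiply the $\chi^2$ divergence from $\pi$ by at most $(1-\operatorname{Gap})^{2N}$.

Geometric ergodicity means geometric convergence in total variation from $\pi$-almost every starting point. For an irreducible, reversible, positive semidefinite kernel it is equivalent to $\operatorname{Gap}>0$ [20, 22]. All samplers considered here are irreducible, except hybrids whose blocks do not span $\mathbb R^d$, and these have neither property.

### 3.1. Hybrid samplers

**Theorem 3.1.** *Fix a design and a hybrid sampler.*

1. *If every elementary direction lies in some block, the sampler is geometrically ergodic for all data and all error densities with monotone tails.*
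2. *Let $c$ be elementary. If $f_i$ is Gaussian when $a_i^\top c=0$ and Cauchy otherwise, then for all data*
$$\operatorname{Gap}\le\sum_{j:\,c\in V_j}\lambda_j.$$

*In particular, the condition in part 1 is necessary as well as sufficient.*

Stability for all tails is therefore a combinatorial property of the design and the blocks. It is also expensive. In (1), any hybrid of scalar updates has gap at most $2^{-m}$ for some assignment of Cauchy and Gaussian errors.

### 3.2. General theory for the self-centring sampler

**Definition 3.2.** A positive $r\in C^2(\mathbb R)$ is a *scale function* for $f=e^{-\phi}$, with *defect* $\epsilon<\infty$, if there is $\tilde\phi\in C^2(\mathbb R)$ such that $\sup(\phi-\tilde\phi)-\inf(\phi-\tilde\phi)\le\epsilon$ and
$$
|r'|\le1,\qquad |rr''|\le1,\qquad r^2|\tilde\phi''|\le1. \tag{4}
$$

It is enough that the three quantities in (4) be bounded, since $r$ can be multiplied by a small constant. If $r$ is a scale function for $f$, then $\sigma r(\cdot/\sigma)$ is one for $f(\cdot/\sigma)$.

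Let $\Lambda\in(0,\infty]$ be the smallest constant such that
$$
\operatorname{Var}_\pi g\le\Lambda\int\nabla g^\top H^{-1}\nabla g\,d\pi \tag{5}
$$
for all bounded $g\in C^1$. This is the Poincaré constant of the Langevin diffusion in the metric $H$, a diffusion of the type considered in [10].

**Theorem 3.3.** *Suppose that $r_i$ is a scale function for $f_i$ for each $i$, and let $\epsilon$ be the sum of the defects. For every design and all data, the self-centring sampler satisfies*
$$
\operatorname{Gap}\ \ge\ \frac{e^{-2\epsilon}}{1000\,d\,(1+10\Lambda)}.
$$

For comparison, a random scan Gibbs sampler on $d$ independent coordinates has gap $1/d$.

### 3.3. Stability according to the tails of the errors

It remains to bound $\Lambda$. When $n=d=1$ and $z_1=x$, Muckenhoupt's criterion [17] says that $\Lambda$ is finite exactly when, for both signs,
$$
\sup_{t>0}\ \int_t^\infty f(\pm z)\,dz\ \int_0^t\frac{dz}{r(\pm z)^2f(\pm z)}<\infty. \tag{6}
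$$
The next theorem shows that this property of the separate errors survives in every model built from them.

**Theorem 3.4.** *Suppose that each $f_i$ has monotone tails and that its scale function satisfies (6). Then, for every design and all data, $\Lambda<\infty$ and the self-centring sampler is geometrically ergodic. This applies to any combination of the first two families in Table 1, with arbitrary scale parameters.*

For log-concave errors the bound is uniform. Call an error *$\kappa$-regular* if $\phi\in C^2$ and its scale function satisfies $\kappa^{-1}\le r^2\phi''\le1$; the defect is then zero. This allows $\phi''$ to tend to zero or to infinity.

For any other convex, non-affine $\phi$, and $0<\delta\le1$, define $\rho(z)>0$ by
$$
\phi(z+\rho)+\phi(z-\rho)-2\phi(z)=\delta. \tag{7}
$$
Lemma 6.6 smooths $\rho$ into a scale function with defect $\delta/2$, comparable to $\rho$ up to absolute constants. For the standard double exponential, $\rho(z)=|z|+\delta/2$.

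**Theorem 3.5.** *Suppose that every $\phi_i$ is convex and not affine. Let $n_0$ of the errors be arbitrary, with the scale functions of Lemma 6.6 for $\delta=1/n_0$. Let the others be $\kappa$-regular, where $\kappa\ge1$. There is an absolute constant $C$ such that, for every design and all data giving a proper posterior,*
$$
\Lambda\le C(\kappa+n_0),\qquad \operatorname{Gap}\ge\frac1{C\,d\,(\kappa+n_0)}.
$$

**Table 1.** Relaxation time of the self-centring sampler, for any design and data.

| Errors | $r(z)$, up to a constant | Relaxation time |
|---|---|---|
| Student $t$, including Cauchy | $(1+z^2)^{1/2}$ | finite |
| $\exp(-\lvert z\rvert^\beta)$, $\beta>0$ | $(1+z^2)^{(2-\beta)/4}$ | finite |
| arbitrary log-concave | smoothed $\rho$ | at most $Cnd$ |
| $\exp\{-(1+z^2)^{\beta/2}\}$, $\beta>1$ | $(1+z^2)^{(2-\beta)/4}$ | at most $C_\beta d$ |

*Remark 1.* Each $r_i$ is computed from $f_i$ and $n_0$ alone. The sampler needs no pilot run and no knowledge of the posterior mode.

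*Remark 2.* Gaussian factors are $1$-regular and do not count towards $n_0$. A regression with Gaussian noise and independent double exponential priors thus has relaxation time $O(d^2)$, for any number of observations and any collinearity.

*Remark 3.* Theorem 3.4 gives no bound uniform in the data. With heavy tails, conflicting observations can produce widely separated modes.

### 3.4. Convergence of a Metropolis version

Step 3 need not be exact. In the *Metropolis version* we stay put with probability $1/2$. Otherwise, with $c=c_{B,i}$, we propose
$$x+\xi c/\sqrt{c^\top H(x)c},\qquad \xi\sim\text{Uniform}[-\tfrac12,\tfrac12],$$
and accept by the Metropolis–Hastings rule for $\pi q_B$. Drawing $B$ by the method of [12], an iteration costs $O(nd^2)$ arithmetic operations and $O(n)$ evaluations of the $f_i$ and $r_i$. For this version the comparison with the diffusion goes both ways.

**Proposition 3.6.** *Under the assumptions of Theorem 3.3, the Metropolis version satisfies, for an absolute constant $C$,*
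$$
\frac{e^{-2\epsilon}}{C\,d\,(1+\Lambda)}\le\operatorname{Gap}\le\frac{Ce^{\epsilon}}{d\,\Lambda}.
$$
*It is therefore geometrically ergodic if and only if $\Lambda<\infty$, and Theorems 3.4 and 3.5 hold for it.*

## 4. Latent process models

Let $X=\mathbf 1\Theta+\Sigma^{1/2}Z_2\in\mathbb R^m$, where $\Sigma$ is positive definite, $Z_2$ has independent components and $\Theta$ has a flat prior. For Gaussian $Z_2$ and Cauchy observation errors, it is shown in [18] that $\mathcal P_0$ is not geometrically ergodic and $\mathcal P_1$ is uniformly ergodic. The components of $\Sigma^{-1/2}(X-\mathbf 1\Theta)$, together with the $m$ observations, put this model in the form (2), with $d=m+1$ and $n=2m$. Theorems 3.4 and 3.5 immediately give the following.

**Corollary 4.1.**

1. *Let $Y=X+Z_1$, where the components of $Z_1$ and $Z_2$ are independent and each is Student or exponential power. Then the self-centring sampler is geometrically ergodic.*
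2. *Let $Z_2$ be Gaussian. Let the $Y_l$ be conditionally independent, with positive likelihoods that are log-concave and not log-affine in $X_l$. If the posterior is proper, the relaxation time is at most $Cm^2$, with $C$ absolute.*

Part 1 includes state-space models which allow both outliers and jumps in the state.

The uniformity in part 2 is useful when $\Sigma$ depends on an unknown parameter. Consider the random scan sampler which either updates that parameter or draws $(X,\Theta)$ exactly from its conditional distribution. Replacing the exact draw by one self-centring step reduces the gap by a factor of at most $Cm^2$. This follows by applying part 2 conditionally on the parameter.

## 5. Discussion

The instabilities found in [18] arise because different errors constrain the sampler in different regions of the posterior. We have shown that elementary directions always suffice to remove them, and that none can be omitted from a sampler which is to work for all tails. The distribution (3) selects among these exponentially many directions at polynomial cost.

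Our bounds count iterations. An iteration costs as much as a weighted least squares fit, and we make no claim about running time against samplers designed for a particular model. We do not know whether the factor $n_0$ in Theorem 3.5 can be removed by weights which depend on several residuals at once. We have also not treated uniform ergodicity, or vector errors which do not reduce to independent scalar ones. Finally, centring with respect to an unknown scale is nonlinear. Formula (3) makes sense with $a_i$ replaced by $\nabla z_i$, but our proof uses the straightness of the coordinate lines.

## 6. Proofs of main results

For a subspace $V$ and a finite measure $\mu$, put
$$
\mathcal D_{V,\mu}(g)=\inf\Big\{\int(g-G)^2d\mu:\ G\text{ is constant on translates of }V\Big\}.
$$
We write $\mathcal D_{c,\mu}$ when $V=\mathbb Rc$. The Dirichlet forms of a hybrid sampler and of the self-centring sampler are, respectively,
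$$
\sum_j\lambda_j\mathcal D_{V_j,\pi}(g)\qquad\text{and}\qquad\frac1d\sum_B\sum_{i\in B}\mathcal D_{c_{B,i},\,\pi q_B}(g).
$$

These forms, the Metropolis form, the variance $\inf_b\int(g-b)^2d\pi$ and the integral in (5) are all increasing and homogeneous in the density $\pi$. Hence, if $U$ is changed by a function of oscillation $\epsilon$ and the $r_i$ are kept, the gaps and $\Lambda$ change by a factor of at most $e^\epsilon$. We call this the *perturbation principle* [11]. Constants $C$ may change from line to line.

### 6.1. Hybrid samplers

A density with monotone tails can be altered on a bounded interval, by a bounded factor, so that it is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. By the perturbation principle, we assume this in Lemma 6.1 and when proving Theorem 3.1(1) and the finiteness of $\Lambda$ in Theorem 3.4. In these proofs constants may depend on the model.

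A *cell* is a nonempty set $\mathcal C=\{x:s_iz_i>0\text{ for all }i\}$, where $s\in\{\pm1\}^n$. A unit elementary direction $c$ is *outgoing* for $\mathcal C$ if $s_ia_i^\top c\ge0$ for all $i$. Lines in such a direction meet $\mathcal C$ in half-lines, along which every $|z_i|$ is nondecreasing.

**Lemma 6.1.** *There are a bounded set $K$ and a constant $C$ such that, for all $g\in L^2(\pi)$,*
$$
\int g^2d\pi\le C\int_Kg^2d\pi+C\sum_{\mathcal C}\ \sum_{c\text{ outgoing}}\mathcal D_{c,\,\pi\mathbf 1_{\mathcal C}}(g).
$$

*Proof.* For a cell $\mathcal C$ and an index set $I$, let
$$\mathcal C_I=\{x\in\overline{\mathcal C}:|z_i|\le1\text{ for }i\in I\}.$$
Let $K$ contain all those among these finitely many polyhedra which are bounded. This includes the ones with $I=\{1,\dots,n\}$.

If $\mathcal C_I$ is unbounded, its recession cone
$$\{u:s_ia_i^\top u\ge0\text{ for all }i,\ \ a_i^\top u=0\text{ for }i\in I\}$$
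is nontrivial, and it is pointed because $A$ has rank $d$. An extreme ray has $d-1$ independent active constraints. It thus gives an outgoing direction which fixes $z_i$ for all $i\in I$. In particular, a cell without outgoing directions lies in $K$.

Fix a cell with $N\ge1$ outgoing directions. Let $Q$ be the chain on $\mathcal C$ which picks one of them uniformly and resamples from $\pi$ on the corresponding half-line. For $x\notin K$ put $I(x)=\{i:|z_i|\le1\}$. Then $\mathcal C_{I(x)}$ is unbounded, so some outgoing $c$ fixes all $z_i$ with $i\in I(x)$.

At the endpoint of the half-line through $x$, some $z_j$ with $a_j^\top c\ne0$ vanishes, and necessarily $j\notin I(x)$. On this half-line, $t=|z_j|$ has density proportional to $f_j(s_jt)$ times a nonincreasing function. Its probability of being at most $1$ is therefore at least
$$
b=\min_{j,\pm}\frac{\int_0^1f_j(\pm t)\,dt}{\int_0^\infty f_j(\pm t)\,dt}>0.
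$$
So $I(x)$ grows strictly with probability at least $b/N$. From any starting point, $Q$ visits $K$ within $n$ steps with probability at least $(b/N)^n$.

The killed operator $R=\mathbf 1_{K^c}Q\mathbf 1_{K^c}$ is self-adjoint on $L^2(\pi\mathbf 1_{\mathcal C})$ and satisfies $R^n1\le1-(b/N)^n$. Schur's test gives $\|R\|^n=\|R^n\|<1$. With $g_1=g\mathbf 1_{K^c}$, and since $0\le \mathrm{Id}-Q\le \mathrm{Id}$,
$$
\|g_1\|^2\le C\langle g_1,(\mathrm{Id}-Q)g_1\rangle\le2C\langle g,(\mathrm{Id}-Q)g\rangle+2C\|g\mathbf 1_K\|^2.
$$
Summing over the cells proves the lemma. ∎

**Proof of Theorem 3.1.** 1. Fix a parametrisation $B$ and enlarge $K$ to a parallelepiped $\{|z_i|\le R,\ i\in B\}$. Let $g_K$ be the Lebesgue average of $g$ on $K$. Since $\pi$ is bounded above and below on $K$, the Efron–Stein inequality gives
$$\int_K(g-g_K)^2d\pi\le C\sum_{i\in B}\mathcal D_{c_{B,i},\pi}(g).$$
Apply Lemma 6.1 to $g-g_K$, and note that $\mathcal D_{c,\pi\mathbf 1_{\mathcal C}}\le\mathcal D_{c,\pi}\le\mathcal D_{V_j,\pi}$ when $c\in V_j$. This yields $\operatorname{Var}_\pi g\le C\mathcal E(g)$.

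2. Write $x=tc+u$ with $u\perp c$, and let $k\ge1$ be the number of Cauchy errors. The Gaussian factors define a nondegenerate Gaussian density $\gamma(u)$ on $c^\perp$. The inequality $1+|s|\le(1+|s+b|)(1+|b|)$ gives
$$
C^{-1}(1+|u|)^{-2k}\le\frac{\pi(x)}{\gamma(u)(1+|t|)^{-2k}}\le C(1+|u|)^{2k}.
$$
Take a nonzero Lipschitz function $\psi$ supported in $[1,2]$, and put $g_L=\psi(t/L)$. Then $\int g_L^2d\pi\ge C^{-1}L^{1-2k}$, and the support of $g_L$ has probability tending to zero. Hence $\operatorname{Var}_\pi g_L\ge C^{-1}L^{1-2k}$ for large $L$.

If $c\notin V_j$, some linear form $t+\ell(u)$ vanishes on $V_j$. Compare $g_L$ with $G=\psi\{(t+\ell(u))/L\}$. We have $|g_L-G|\le C|u|/L$. For fixed $u$, the difference vanishes outside a set of $t$ of measure $2L$, on which $(1+|t|)^{-1}\le C(1+|u|)/L$. Thus $\mathcal D_{V_j,\pi}(g_L)\le CL^{-1-2k}$. For the other blocks use $\mathcal D_{V_j,\pi}\le\operatorname{Var}_\pi$, and let $L\to\infty$. ∎

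### 6.2. The self-centring sampler

By the perturbation principle, used once for the gap and once for $\Lambda$, it suffices to prove Theorem 3.3 when $\phi_i=\tilde\phi_i$. We assume this throughout the subsection. From (4), the function $w=r^{-2}$ satisfies
$$
|w'|\le2w^{3/2},\qquad-2w\le w''/w\le8w,\qquad-4w\le-(\log w)''\le2w. \tag{8}
$$

For a positive definite matrix $G$, write $\langle v,v'\rangle_G=v^\top Gv'$ for vectors and $\langle M,M'\rangle_G=\operatorname{tr}(GMG^{-1}M'^\top)$ for matrices. The corresponding norms are $|v|_G$ and $\|M\|_G$. The Jacobian of a vector field $v$ is $Dv$. The matrix with entries $\Pi_{jk}=\sqrt{w_jw_k}\,a_j^\top H^{-1}a_k$ is an orthogonal projection, so $0\le\Pi_{jj}\le1$.

For a pair $(B,i)$ with $i\in B$, we abbreviate
$$c=c_{B,i},\qquad h=|c|_H^2,\qquad u=c/\sqrt h.$$
The first lemma is a form of the Cauchy–Binet formula.

**Lemma 6.2.** *At every $x$, we have $\sum_{B,i}q_B\,uu^\top=H^{-1}$.*

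*Proof.* For a set $S$ of $d-1$ indices, define $c_S$ by requiring $a^\top c_S$ to be the determinant with rows $a$ and $(a_j)_{j\in S}$. Put $w_S=\prod_{j\in S}w_j$. Expanding $\det(H+aa^\top)=(1+a^\top H^{-1}a)\det H$ by Cauchy–Binet gives
$$H^{-1}=\sum_Sw_S\,c_Sc_S^\top/\det H.$$
If $B=S\cup\{i\}$, then $c_{B,i}$ is parallel to $c_S$. Moreover $\sum_{i\notin S}q_{S\cup\{i\}}=w_S|c_S|_H^2/\det H$. Grouping the pairs $(B,i)$ by $S$ gives the result. ∎

Fix $(B,i)$ and a line $t\mapsto x_0+tc$. Along it write $p(t)=\pi q_B=e^{-W(t)}$. Primes on functions along the line denote derivatives in $t$; primes on $w_j$ still denote derivatives in $z_j$.

**Lemma 6.3.** *We have $|h'|\le2h^{3/2}$ and $|W''|\le11h$.*

*Proof.* Since $h=\sum_jw_j(a_j^\top c)^2$, the first bound follows from (8).

The weights $w_j$ with $j\in B\setminus\{i\}$ are constant on the line, so
$$W=U-\log w_i+\log\det H+\text{const}.$$
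By (4) and (8), the second derivatives of the first two terms lie in $[-h,h]$ and $[-4h,2h]$. With $\Gamma=\operatorname{diag}(a_j^\top c\;w_j'/w_j)$,
$$
(\log\det H)''=\sum_j\Pi_{jj}\frac{w_j''}{w_j}(a_j^\top c)^2-\operatorname{tr}(\Pi\Gamma\Pi\Gamma).
$$
The sum lies in $[-2h,8h]$, and $0\le\operatorname{tr}(\Pi\Gamma\Pi\Gamma)\le\operatorname{tr}\Gamma^2\le4h$. Adding these bounds proves the claim. ∎

**Lemma 6.4.** *For $g\in C_c^\infty(\mathbb R^d)$ and $v\in C_c^1(\mathbb R^d;\mathbb R^d)$,*
$$
\Big(\int v^\top\nabla g\,d\pi\Big)^2\le d\,\mathcal E(g)\int\big(35|v|_H^2+3\|Dv\|_H^2\big)\,d\pi.
$$

*Proof.* For a compactly supported Lipschitz function $\zeta$ on a line, integration by parts gives
$$
\int\frac{\{(p\zeta)'\}^2}{p}\,dt=\int(\zeta'^2+W''\zeta^2)\,p\,dt\le\int(\zeta'^2+11h\zeta^2)\,p\,dt. \tag{9}
$$
Also $\int p\zeta g'=-\int(p\zeta)'(g-b)$ for every constant $b$. Therefore
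$$
\Big(\int p\zeta g'dt\Big)^2\le\inf_b\int(g-b)^2p\,dt\ \cdot\int(\zeta'^2+11h\zeta^2)\,p\,dt. \tag{10}
$$

By Lemma 6.2, $v=\sum_{B,i}q_B\zeta c$, where $\zeta=\langle v,c\rangle_H/h$. Apply (10) on each line, and then Cauchy–Schwarz over the lines and the pairs $(B,i)$:
$$
\Big(\int v^\top\nabla g\,d\pi\Big)^2\le d\,\mathcal E(g)\int\sum_{B,i}q_B\,(\zeta'^2+11h\zeta^2)\,d\pi.
$$
Lemma 6.2 gives $\sum q_Bh\zeta^2=\sum q_B\langle v,u\rangle_H^2=|v|_H^2$.

To bound the other term, put $\alpha_j=\sqrt{w_j}\,a_j^\top u$ and $\nu_j=\sqrt{w_j}\,a_j^\top v$. Then $\sum_j\alpha_j^2=1$ and $\sum_j\nu_j^2=|v|_H^2$. Differentiating $\zeta$,
$$
\zeta'=\langle Dv\,u,u\rangle_H+\sum_j\frac{w_j'}{w_j^{3/2}}\,\alpha_j^2\big(\nu_j-\alpha_j\langle v,u\rangle_H\big),
$$
and hence
$$
|\zeta'|\le|Dv\,u|_H+2\Big(\sum_j\alpha_j^2\nu_j^2\Big)^{1/2}+2|\langle v,u\rangle_H|.
$$
By Lemma 6.2 again, $\sum q_B|Dv\,u|_H^2=\|Dv\|_H^2$ and $\sum q_B\alpha_j^2=\Pi_{jj}\le1$. Minkowski's inequality now gives
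$$
\sum_{B,i}q_B\zeta'^2\le\big(\|Dv\|_H+4|v|_H\big)^2\le3\|Dv\|_H^2+24|v|_H^2,
$$
which completes the proof. ∎

The vector fields to be used in Lemma 6.4 come from the classical Bochner argument, as in [7].

**Lemma 6.5.** *Let $G$ be a constant positive definite matrix and let $\lambda>0$. Let $\mu=e^{-V}dx$ be a probability measure, where $V:\mathbb R^d\to(-\infty,\infty]$ is lower semicontinuous and $V-\lambda|x|_G^2/2$ is convex. For each $g\in C_c^\infty$ there are $v_l\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with*
$$
\int v_l^\top\nabla g\,d\mu\to\operatorname{Var}_\mu g,\qquad\limsup_l\int\big(\lambda|v_l|_G^2+\|Dv_l\|_G^2\big)d\mu\le\operatorname{Var}_\mu g.
$$

*Proof.* A linear change of variables reduces to the case where $G$ is the identity. Approximate $V-\lambda|x|^2/2$ from below by increasing Lipschitz convex functions, mollify them, and subtract constants tending to zero. This gives smooth $V_l\le V$ with $\nabla^2V_l\succeq\lambda\,\mathrm{Id}$ and $e^{-V_l}\to e^{-V}$ in $L^1$. Put $\mu_l=e^{-V_l}dx\ge\mu$ and $L_l=\Delta-\nabla V_l\cdot\nabla$.

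The space $L_lC_c^\infty$ is dense among the centred functions of $L^2(\mu_l)$. Indeed, a function $F$ orthogonal to it is smooth and solves $L_lF=0$. Then $\int|\nabla(\chi F)|^2d\mu_l=\int F^2|\nabla\chi|^2d\mu_l$ for every smooth cutoff $\chi$, which forces $F$ to be constant.

Let $\bar g_l$ be the $\mu_l$-average of $g$. Choose $\psi_l\in C_c^\infty$ with $\|L_l\psi_l+g-\bar g_l\|_{L^2(\mu_l)}\to0$, and set $v_l=\nabla\psi_l$. Bochner's identity gives
$$
\int\big(\|Dv_l\|^2+v_l^\top\nabla^2V_l\,v_l\big)d\mu_l=\int(L_l\psi_l)^2d\mu_l\to\operatorname{Var}_\mu g.
$$
Since $\mu\le\mu_l$, the second claim follows. Moreover,
$$\int v_l^\top\nabla g\,d\mu_l=-\int(g-\bar g_l)L_l\psi_l\,d\mu_l\to\operatorname{Var}_\mu g.$$
Replacing $\mu_l$ by $\mu$ on the left changes it by at most $\|\nabla g\|_\infty\|v_l\|_{L^2(\mu_l)}\{\mu_l(\mathbb R^d)-1\}^{1/2}$, which tends to zero. ∎

**Proof of Theorem 3.3.** By density we may take $g\in C_c^\infty$. We introduce a noisy observation of each error, used only in the proof. Given these observations, the target will be strongly log-concave and the metric nearly constant.

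*Step 1: the observations.* Let $\tau_i(z)=\int_0^zdt/r_i(t)$. This is a bijection of $\mathbb R$, because $r_i$ is Lipschitz. Let $X\sim\pi$ and
$$\Omega_i=\tau_i(z_i(X))+\xi_i,$$
where the $\xi_i$ are independent of each other and of $X$, with density $e^{-\psi(\xi)}=\frac{15}{16}(1-\xi^2)^2$ on $(-1,1)$. Direct calculation gives
$$
\mathbf E\,\psi'(\xi)=0,\qquad\mathbf E\,\psi'(\xi)^2=10,\qquad\psi''-|\psi'|\ge3.
$$
The conditional density $k(\omega\mid x)$ of $\Omega$ is $C^1$ and compactly supported in $x$. Its score is $S=\nabla_x\log k=\sum_i\psi'(\xi_i)\sqrt{w_i}\,a_i$, so
$$
\mathbf E(S\mid X)=0,\qquad\mathbf E(SS^\top\mid X)=10H(X). \tag{11}
$$

*Step 2: reduction to the conditional variance.* For a bounded function $F$ of $\omega$, put $TF(x)=\mathbf E\{F(\Omega)\mid X=x\}$. Then $\nabla TF=\operatorname{Cov}(F,S\mid X)$. Cauchy–Schwarz and (11) give $|\nabla TF|_{H^{-1}}^2\le10\operatorname{Var}(F\mid X)$. By (5),
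$$
\operatorname{Var}TF\le10\Lambda\,(\operatorname{Var}F-\operatorname{Var}TF).
$$
Thus $T$ has squared norm at most $10\Lambda/(1+10\Lambda)$ on centred functions. The same holds for its adjoint $g\mapsto\mathbf E(g\mid\Omega)$. Consequently
$$
\operatorname{Var}_\pi g\le(1+10\Lambda)\,\mathbf E\operatorname{Var}(g\mid\Omega). \tag{12}
$$

*Step 3: the conditional distributions.* The law $\pi_\omega$ of $X$ given $\Omega=\omega$ lives on the convex set
$$\{x:|\tau_i(z_i)-\omega_i|<1\text{ for all }i\},$$
and its potential tends to infinity at the boundary. Let $G=\sum_ir_i(\tau_i^{-1}(\omega_i))^{-2}a_ia_i^\top$. Since $\log r_i$ is $1$-Lipschitz as a function of $\tau_i$, on this set
$$
e^{-2}G\preceq H(x)\preceq e^2G. \tag{13}
$$
Also
$$
\frac{d^2}{dz^2}\big\{\phi_i(z)+\psi(\omega_i-\tau_i(z))\big\}=\phi_i''+\frac{\psi''+\psi'r_i'}{r_i^2}\ge\frac2{r_i^2}.
$$
Lemma 6.5 therefore applies to $\pi_\omega$ with $\lambda=2e^{-2}$. By (13), the vector fields it provides satisfy
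$$
\limsup_l\int\big(2|v_l|_H^2+\|Dv_l\|_H^2\big)d\pi_\omega\le e^4\operatorname{Var}_{\pi_\omega}g. \tag{14}
$$

*Step 4: averaging over the observations.* By Lemma 6.4 and the Riesz representation theorem, there are a vector field $F_0$ and a matrix field $F_1$ such that
$$
\int v^\top\nabla g\,d\pi=\int\big(\langle F_0,v\rangle_H+\langle F_1,Dv\rangle_H\big)d\pi\qquad\text{for all }v\in C_c^1,
$$
and
$$
\int\big(\tfrac1{35}|F_0|_H^2+\tfrac13\|F_1\|_H^2\big)d\pi\le d\,\mathcal E(g). \tag{15}
$$
These fields do not depend on $\omega$. Insert $v=k(\omega\mid\cdot)\,v_l$, for which $Dv=k\,(Dv_l+v_lS^\top)$. We obtain
$$
\int v_l^\top\nabla g\,d\pi_\omega=\int\big(\langle F_0+F_1H^{-1}S,\,v_l\rangle_H+\langle F_1,Dv_l\rangle_H\big)d\pi_\omega.
$$
Apply Cauchy–Schwarz, use (14), and let $l\to\infty$:
$$
\operatorname{Var}_{\pi_\omega}g\le e^4\int\big(\tfrac12|F_0+F_1H^{-1}S|_H^2+\|F_1\|_H^2\big)d\pi_\omega.
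$$
By (11),
$$\mathbf E\big(|F_0+F_1H^{-1}S|_H^2\mid X\big)=|F_0|_H^2+10\|F_1\|_H^2.$$
Only the covariance of the score enters here, which is why no factor of $n$ or $d$ is lost. Averaging over $\omega$ and using (15),
$$
\mathbf E\operatorname{Var}(g\mid\Omega)\le e^4\int\big(\tfrac12|F_0|_H^2+6\|F_1\|_H^2\big)d\pi\le18e^4\,d\,\mathcal E(g).
$$
Since $18e^4<1000$, the theorem follows from (12). ∎

### 6.3. The Poincaré constant

**Proof of Theorem 3.4.** Apply Lemma 6.1 to $g-g_K$, with $K$ enlarged to a ball. The term on $K$ is controlled by the ordinary Poincaré inequality, since $\pi$ and $H$ are continuous and nondegenerate there. It remains to bound the terms from the cells.

Parametrise a half-line with outgoing direction $c$ by $t>0$. Let $p(t)$ now be the restriction of $\pi$, and let $h(t)=\sum_iw_i(a_i^\top c)^2$. Hardy's inequality, in the form of [17], states that
$$
\int_0^\infty\{g(t)-g(0)\}^2p\,dt\le4M\int_0^\infty\frac{g'^2}h\,p\,dt,
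$$
where
$$
M=\sup_{t>0}\int_t^\infty\!\!\int_0^th(s)\,\frac{p(s')}{p(s)}\,ds\,ds'.
$$
Every factor of $p$ is nonincreasing. Hence for $s\le s'$, and for each $i$,
$$\frac{p(s')}{p(s)}\le \frac{f_i(z_i(s'))}{f_i(z_i(s))}.$$
Use this bound on the $i$th term of $h$, and change both variables to $|z_i|$. The two Jacobians cancel $(a_i^\top c)^2$. Extending the inner integral down to $z_i=0$, we see that this term is at most the supremum (6) for $f_i$.

So $M$ is bounded uniformly over the half-lines. As $g'^2/h\le\nabla g^\top H^{-1}\nabla g$, we obtain $\Lambda<\infty$, and Theorem 3.3 applies.

Finally we check the two families. For a Student density with $\nu$ degrees of freedom, the quantities in (4) are bounded. The two integrals in (6) are of orders $t^{-\nu}$ and $t^\nu$. For $\phi=|z|^\beta$, take a smooth $\tilde\phi$ which equals $\phi$ outside $[-1,1]$. The quantities in (4) are again bounded, and the integrals are of orders $t^{1-\beta}e^{-t^\beta}$ and $t^{-1}e^{t^\beta}$. ∎

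From now on constants are absolute.

**Lemma 6.6.** *Let $\phi$ be convex and not affine, let $0<\delta\le1$, and define $\rho$ by (7).*

1. *There is a scale function $r$ for $e^{-\phi}$, with defect $\delta/2$, such that $C^{-1}\rho\le r\le\rho$.*
2. *There is a function $\hat\phi$ with locally Lipschitz derivative such that, almost everywhere,*
$$|\hat\phi'-\phi'|\le\frac{\delta}{2\rho},\qquad\hat\phi''\ge\frac{\delta}{2\rho^2}.$$

*Proof.* The second difference of $\phi$ at $z$ with step $s$ equals $\int(s-|t-z|)_+\,\phi''(dt)$. As a function of $s$ it is convex and unbounded, and vanishes at zero, so $\rho$ is well defined. It does not decrease when $(z,s)$ is replaced by $(z',s+|z-z'|)$. Hence $\rho$ is $1$-Lipschitz.

1. We use Lieberman's regularisation [15]. Fix a smooth even probability density $\eta$ supported in $[-1,1]$, and put
$$R(z,s)=\tfrac12\int\rho(z+st)\,\eta(t)\,dt.$$
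For $s>0$ this function is smooth. Its first partial derivatives are at most $1/2$ in absolute value, and its second derivatives are at most $C/s$. The equation $s=R(z,s)$ therefore has a unique solution $s(z)$, and $|s-\rho/2|\le s/2$. Together with implicit differentiation, this gives
$$\rho/3\le s\le\rho,\qquad|s'|\le1,\qquad|ss''|\le C.$$

Set $\tilde\phi(z)=\int\phi(z+s(z)t)\,\eta(t)\,dt$. Convexity and (7) give $0\le\tilde\phi-\phi\le\delta/2$.

This smoothing preserves affine functions. To bound $\tilde\phi''(z_0)$, we may thus subtract a supporting line of $\phi$ at $z_0$, after which $0\le\phi\le\delta$ within distance $\rho(z_0)$ of $z_0$. The second $z$-derivative of the kernel $s(z)^{-1}\eta\{(t-z)/s(z)\}$ is bounded by $Cs^{-3}$ and supported in $|t-z|\le s$. So $|\tilde\phi''|\le C\delta/s^2$. Take $r$ to be a small absolute multiple of $s$.

2. Let $\hat\phi$ be a primitive of the locally Lipschitz function
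$$D(z)=\frac{\phi(z+\rho)-\phi(z-\rho)}{2\rho},\qquad\rho=\rho(z).$$
By (7), the secant slopes of $\phi$ on $[z-\rho,z]$ and $[z,z+\rho]$ are $D-\delta/(2\rho)$ and $D+\delta/(2\rho)$. The first inequality follows from convexity.

Both maps $z\mapsto z\pm\rho(z)$ are nondecreasing. We may therefore differentiate $2\rho D$ from the right, using the right derivative $\phi'_+$. At almost every $z$,
$$
\begin{aligned}
2\rho D'+2\rho'D&=(1+\rho')\,\phi'_+(z+\rho)-(1-\rho')\,\phi'_+(z-\rho)\\
&\ge(1+\rho')\Big(D+\frac\delta{2\rho}\Big)-(1-\rho')\Big(D-\frac\delta{2\rho}\Big)=2\rho'D+\frac\delta\rho.
\end{aligned}
$$
This is the second inequality. ∎

**Proof of Theorem 3.5.** Let $I$ be the set of the $n_0$ arbitrary errors. The defects sum to at most $1/2$, so by Theorem 3.3 it suffices to bound $\Lambda$.

Replace $\phi_i$ by $\hat\phi_i$ for $i\in I$, and write the resulting potential as $\hat U=U+\chi$. By Lemma 6.6,
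$$
\nabla^2\hat U\succeq M:=\frac1\kappa\sum_{i\notin I}w_i\,a_ia_i^\top+\sum_{i\in I}\frac{\delta}{2\rho_i^2}\,a_ia_i^\top\succeq\frac H{C(\kappa+n_0)}.
$$
Since $n_0\delta=1$ when $I$ is nonempty, Cauchy–Schwarz gives, for every vector $v$,
$$
(v^\top\nabla\chi)^2\le n_0\sum_{i\in I}\frac{\delta^2}{4\rho_i^2}(a_i^\top v)^2\le\tfrac12\,v^\top Mv. \tag{16}
$$
In the direction $v$, these bounds also hold almost everywhere on each line parallel to $v$, because each term is a function of a single $z_i$.

We first check that $e^{-\hat U}$ is integrable. Along any ray, $U'\ge b>0$ eventually, since $\pi$ is proper and log-concave. If $\hat U'\le0$ on the whole ray, then (16) would give $\hat U''\ge2\chi'^2\ge2b^2$ eventually, a contradiction. So the convex function $\hat U$ tends to infinity along every ray, which implies integrability.

The Brascamp–Lieb inequality [5] now gives
$$
\int G^2e^{-\hat U}dx\le\int|\nabla G|_{M^{-1}}^2\,e^{-\hat U}dx
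$$
for locally Lipschitz $G\in L^2(e^{-\hat U})$ with $\int Ge^{-\hat U}dx=0$. It is usually stated for $C^2$ potentials. The present case follows by mollifying on a ball and letting the radius grow, since $M$ is continuous and positive definite.

To return to $U$ we use the twisting device of Berndtsson and Charpentier [4]. Given a bounded $g\in C^1$, take $G=(g-b)e^{\chi/2}$, with the constant $b$ chosen so that $\int Ge^{-\hat U}dx=0$. This is possible because $e^{-(U+\hat U)/2}$ is integrable. Then
$$
\int(g-b)^2d\pi\le\int\big|\nabla g+\tfrac12(g-b)\nabla\chi\big|_{M^{-1}}^2\,d\pi.
$$
By (16), $|\nabla\chi|_{M^{-1}}^2\le1/2$. The right side is thus at most
$$2\int|\nabla g|_{M^{-1}}^2d\pi+\tfrac14\int(g-b)^2d\pi.$$
Absorbing the last term gives $\operatorname{Var}_\pi g\le\frac83\int|\nabla g|_{M^{-1}}^2d\pi$, and so $\Lambda\le C(\kappa+n_0)$.

For the last row of Table 1, note that $\phi=(1+z^2)^{\beta/2}$ has
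$$\phi''=\beta(1+z^2)^{\beta/2-2}\{1+(\beta-1)z^2\}.$$
When $\beta>1$ this is comparable to $r^{-2}$, so the error is $\kappa$-regular with $\kappa$ depending only on $\beta$. ∎

### 6.4. The Metropolis version

**Proof of Proposition 3.6.** Assume first that $\phi_i=\tilde\phi_i$, and use the notation of Lemma 6.3. On a line, the proposal density is $Q(t,t')=h(t)^{1/2}$ for $|t-t'|\le h(t)^{-1/2}/2$. The line contributes
$$
\mathcal M(g)=\tfrac14\iint\{g(t)-g(t')\}^2\min\{p(t)Q(t,t'),\,p(t')Q(t',t)\}\,dt\,dt'
$$
to $d\,\mathcal E(g)$. By Lemma 6.3, $h^{-1/2}$ is $1$-Lipschitz.

*Lower bound.* Let $\theta(t)=12\int_0^th^{1/2}$, a bijection of $\mathbb R$. If $|\theta(t)-\theta(t')|\le3$, each point is within the proposal range of the other, and $h(t)/h(t')\le e^{1/2}$.

For $l\in\mathbb Z$, let $I_l=\{|\theta-l|\le1\}$, and let $t_l$ maximise $p$ on $I_l$. Let $I_l'$ be an interval of $\theta$-length one with endpoint $t_l$, on which $W'(t_l)(t-t_l)\le0$. Taylor's formula and $W''\le11h$ give $p(t)\le Cp(t')$ for $t\in I_l$ and $t'\in I_l'$. For such pairs, both proposal densities are at least $1/(C|I_l'|)$.

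Let $b_l$ be the Lebesgue average of $g$ on $I_l'$. Jensen's inequality and the bounded overlap of the $I_l$ give
$$
\sum_l\int_{I_l}(g-b_l)^2p\,dt\le C\mathcal M(g).
$$
The functions $\chi_l=(1-|\theta-l|)_+$ sum to one and satisfy $|\chi_l'|\le12h^{1/2}$. Write
$$\int p\zeta g'=-\sum_l\int(p\chi_l\zeta)'(g-b_l).$$
Cauchy–Schwarz, and (9) applied to each $\chi_l\zeta$, yield
$$
\Big(\int p\zeta g'dt\Big)^2\le C\mathcal M(g)\int(\zeta'^2+11h\zeta^2)\,p\,dt.
$$
This replaces (10), which was the only place where the proof of Theorem 3.3 used the exactness of the update. The lower bound follows, including the factor $e^{-2\epsilon}$.

*Upper bound.* Now allow general defects. Let $s$ lie between $t$ and $t'$, where $Q(t,t')>0$. The bound $W''\ge-11h$ for the smoothed potential gives
$$\min\{p(t),p(t')\}\le Ce^\epsilon p(s).$$
Moreover, $\{g(t)-g(t')\}^2\le|t-t'|\int_{[t,t']}g'^2$. For fixed $s$, the pairs $(t,t')$ in question form a set of area at most $C/h(s)$. It follows that
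$$\mathcal M(g)\le Ce^\epsilon\int \frac{g'^2}{h}\,p\,dt.$$
Integrating over the lines and using Lemma 6.2,
$$
d\,\mathcal E(g)\le Ce^\epsilon\int\nabla g^\top H^{-1}\nabla g\,d\pi.
$$
The upper bound now follows from the definition of $\Lambda$. ∎
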